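# The Minimum Condition Number in a Box around a Nearly Square Wishart Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Pong showed that the best conditioned matrix within entrywise distance $\eta$ of a given matrix $Q$ can be found by semidefinite programming, and they solved this program numerically for square Wishart matrices. We determine its optimal value asymptotically. If $Q=GG^T$ with $G$ an $n\times n$ standard Gaussian matrix and $n^{-2}\ll\eta\ll n^{1/2}$, the minimum condition number is asymptotic in probability to $4\,(8n/(15\eta^2))^{2/5}$. In this range we also describe the minimizers and give a near-optimal matrix in closed form. For $\eta$ of order $n^{-2}$ the limit is random, and it is a one-parameter deformation of Edelman's law. Both laws follow from one formula. It applies to $N=n+o(n)$ Gaussian samples whose covariance is well conditioned and has a limiting spectrum without upper outliers, and to boxes whose widths are $o(\sqrt n)$ and at most a constant times their mean.

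**Key words:** condition number, semidefinite programming, Wishart matrix, hard edge, covariance estimation

**AMS subject classification:** 15A12, 60B20, 90C22, 65F35

## 1 Introduction

We study the optimal value of the problem

$$\kappa^*=\inf\{\kappa(X):X\in\Omega,\ X\succ0\},\qquad \Omega=\{X\in\mathcal S^n:|X_{ij}-Q_{ij}|\le\eta_{ij}\ \ \forall i,j\},\tag{1}$$

where $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices and $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$. The center of the box is the Wishart matrix

$$Q=\Sigma^{1/2}GG^T\Sigma^{1/2},\tag{2}$$

where $G\in\mathbb R^{n\times N}$ has independent standard Gaussian entries. The covariance $\Sigma$ and the widths $\eta_{ij}=\eta_{ji}\ge0$ are deterministic and depend on $n$. We use the following assumptions, in which $M\ge1$ is fixed:

**A.1** $M^{-1}I\preceq\Sigma\preceq MI$;

**A.2** the mean width $\eta=n^{-2}\sum_{i,j}\eta_{ij}$ is positive, and $\eta_{ij}\le M\eta$ for all $i,j$;

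**A.3** the empirical spectral distribution of $\Sigma$ converges weakly, and $\lambda_{\max}(\Sigma)$ tends to the right end of the support of the limit;

**A.4** $N/n\to1$ and $\eta=o(\sqrt n)$.

We call $N=n$, $\Sigma=I$, $\eta_{ij}\equiv\eta$ the *standard case*.

Problem (1) selects the best conditioned covariance matrix that is compatible with entrywise error bars. It comes from work of Guigues [10] on portfolio selection; see also Maréchal and Ye [13]. Lu and Pong [12, Corollary 3.7] turned it into a semidefinite program (SDP) and solved it in the standard case. In their Table 2, where $50\le n\le70$, changing each entry by at most $1$ reduces average condition numbers between $10^4$ and $10^9$ to values between $15$ and $32$. It is natural to ask what law these values follow.

When $\eta=0$ the answer is due to Edelman [6], who found the limit law of $\kappa(Q)/n^2$; Tao and Vu [19] proved that it is universal. For fixed $\eta>0$, the feasible point $Q+\eta I$ has condition number of order $n$, and linear shrinkage towards $nI$ gives order $\sqrt{n\log n}$. If distance is measured in an orthogonally invariant norm, such problems reduce to problems about eigenvalues [18], but the box has no such invariance. Optimizing an extreme eigenvalue over a box is dual to the SDP relaxation of sparse principal component analysis [4]. That relaxation and the related thresholding estimators have been analyzed for random data in [5, 7, 11]. Potechin and Xu [15] recently found the asymptotic value of another SDP with entrywise constraints, the Lovász number of a random graph. These results concern the scale of the whole spectrum, whereas $\kappa^*$ is governed by a vanishing fraction of the eigenvalues near zero. We know of no earlier determination of the order of $\kappa^*$ for fixed $\eta>0$.

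In this paper we show that, in the standard case,

$$\kappa^*=(4+o_P(1))\Big(\frac{8n}{15\eta^2}\Big)^{2/5}\qquad\text{whenever } n^{-2}\ll\eta\ll\sqrt n.\tag{3}$$

This formula is within 9% of all six SDP values reported in [12, Table 2]. We derive it from a general result: under A.1–A.4, problem (1) is asymptotically equivalent to an explicit convex program in the eigenvalues of $GG^T$ alone. The same result gives a random limit law at $\eta\asymp n^{-2}$, and it gives exact constants for singular $Q$. For example, if the standard case is changed to $N=n-1$, then $\kappa^*=(2\pi+o_P(1))/\eta$ for $\eta\ll n^{-2}$. The constants depend on the diagonal of $\Sigma^{-1}$ as well as on the spectrum of $\Sigma$.

Our feasible point is obtained by applying a smoothed sign to the entries of a matrix built from the lowest eigenvectors. Several ideas behind it have appeared before. That an entrywise function of a random Gram matrix acts as a linear part plus noise goes back to Cheng and Singer [3]. Norms of such matrices are bounded through nets and concentration in [5, 7]. Feige and Grinberg [8] proposed entrywise modifications of spectral functions as SDP solutions. The factor $\sqrt{2/\pi}$ below is the one familiar from almost Euclidean sections of $\ell_1^n$ [9]. Our main estimate, Lemma 3.3, identifies the action of the perturbation on the low eigenspace in spectral norm. It is uniform from rank one up to a small multiple of $n$, and it allows correlated coordinates.

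Section 2 collects notation and three probabilistic facts. In Section 3 we maximize the smallest eigenvalue over $\Omega$ when the eigenvectors are random and the spectrum is given. Section 4 derives the limit laws for $\kappa^*$, and Section 5 describes the minimizers. Section 6 contains concluding remarks.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The vector of ones is $e$, and $\Delta_n=\{p\in\mathbb R^n_+:e^Tp=1\}$. Positive parts are taken entrywise for vectors and spectrally for symmetric matrices. The relation $x_n\sim y_n$ means that $x_n/y_n\to1$ in probability. Lipschitz constants of matrix maps refer to Frobenius norms.

Constants $C$ depend only on $M$, and constants $C_\tau$ only on $M$ and $\tau$; their values may change from line to line. We always take $n$ larger than a suitable absolute constant.

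Throughout, $U$ is Haar distributed on $SO(n)$, and $g,h$ are independent standard Gaussian vectors. For $v\in\mathbb R^n$ put

$$\gamma_v=\sum_l v_lg_lh_l,\qquad \psi(v)=\mathbb E|\gamma_v|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_l v_l^2g_l^2\Big)^{1/2}.$$

Then $\mathbb E\gamma_v^2=\|v\|^2$, and $\psi$ is a permutation invariant norm.

**Proposition 2.1** *Let $F:SO(n)\to\mathcal S^m$ be $L$-Lipschitz and let $k\ge m$. Then $\|F(U)-\mathbb EF(U)\|\le CL\sqrt{k/n}$ with probability at least $1-2e^{-k}$.*

**Proof.** A real $L$-Lipschitz function $f$ on $SO(n)$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-cnt^2/L^2)$ with an absolute $c>0$; see [14, Chapter 5]. Apply this to $x^TFx$, where $x$ ranges over a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. ∎

**Proposition 2.2** *Let $a,a'$ be unit vectors, $\rho=a^Ta'$, $x=\sqrt nU^Ta$ and $y=\sqrt nU^Ta'$. Let $q\in\mathbb R^n$ satisfy $e^Tq=0$ and $\|q\|\le1$. Then $(x,y)$ can be coupled with $(g,h)$ so that, for every $l$,*

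$$\|x_ly_l-g_lh_l\|_{L^2}+\|x^T\mathrm{diag}(q)y-\gamma_q\|_{L^2}\le C(|\rho|+n^{-1/2}).$$

**Proof.** Put $t=g^Th/\|g\|^2$. By orthogonal invariance we may take

$$x=\sqrt n\,\frac{g}{\|g\|},\qquad y=\rho x+\sqrt{n(1-\rho^2)}\,\frac{h-tg}{\|h-tg\|}.$$

Then $x_ly_l=\beta_1 g_lh_l+\beta_2 g_l^2$ for all $l$, where

$$\beta_1=\frac{n\sqrt{1-\rho^2}}{\|g\|\,\|h-tg\|},\qquad\beta_2=\frac{\rho n}{\|g\|^2}-t\beta_1.$$

The variables $\|g\|^2$, $\|h-tg\|^2$ and $t\|g\|$ are independent, with laws $\chi_n^2$, $\chi_{n-1}^2$ and $N(0,1)$. Hence $\|\beta_1-1\|_{L^4}+\|\beta_2\|_{L^4}\le C(|\rho|+n^{-1/2})$. The variables $g_lh_l$, $g_l^2$, $\gamma_q$ and $\sum_lq_lg_l^2=\sum_lq_l(g_l^2-1)$ have bounded $L^4$ norms. Hölder's inequality finishes the proof. ∎

**Proposition 2.3** *Let $d\in\mathbb R^n_+$ be a unit vector, $\theta=\|d\|_\infty$ and $R=(\sum_ld_l^2g_l^2)^{1/2}$. Then:*

*i) $\psi$ is differentiable at $d$, and*
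$$\partial_l\psi(d)=\sqrt{2/\pi}\;d_l\,\mathbb E[g_l^2/R]\ \ge\ \sqrt{2/\pi}\,(1+2\theta^2)^{-1/2}d_l\ \ge\ d_l/3;$$

*ii) $1/3\le\sqrt{2/\pi}\,(1+2\theta^2)^{-1/2}\le\psi(d)\le\sqrt{2/\pi}$;*

*iii) $\mathbb ER^{-1/2}\le C$, and for $0<\tau\le1$,*
$$\Big|\partial_l\psi(d)-\sqrt{2/\pi}\;d_l\,\mathbb E\big[g_l^2(R^2+\tau^2)^{-1/2}\big]\Big|\le C\tau^{1/4}\theta.$$

**Proof.** We have $R>0$ almost surely and $|\partial R/\partial d_l|\le|g_l|$, so we may differentiate under the expectation. Jensen's inequality for the probability weight $g_l^2$ gives $\mathbb E[g_l^2/R]\ge(\mathbb E[g_l^2R^2])^{-1/2}=(1+2d_l^2)^{-1/2}$. This proves (i). Statement (ii) follows from Euler's identity $\psi(d)=\sum_ld_l\partial_l\psi(d)$ and from $\mathbb ER\le1$.

By convexity, $R^{-1/2}\le\sum_ld_l^2|g_l|^{-1/2}$, so $\mathbb ER^{-1/2}\le C$. The difference in (iii) is at most

$$\mathbb E\big[d_lg_l^2R^{-1}\min\{1,\tau/R\}\big].$$

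If $\theta\ge1/3$, we use $d_l|g_l|\le R$ to bound this by $\tau^{1/4}\mathbb E[|g_l|R^{-1/4}]\le C\tau^{1/4}\theta$. If $\theta<1/3$, the vector $(d_j^2)_j$ is a convex combination of uniform distributions on nine coordinates. Convexity then gives $\mathbb ER^{-4}\le\mathbb E(\chi_9^2/9)^{-2}<\infty$, and the difference is at most $\tau\theta\,\mathbb E[g_l^2R^{-2}]\le C\tau\theta$. ∎

## 3 Maximizing the smallest eigenvalue

In this section we assume only A.1 and A.2. We fix numbers $0\le\lambda_1\le\dots\le\lambda_n$ and replace (2) by

$$Q=\Sigma^{1/2}U\,\mathrm{diag}(\lambda)\,U^T\Sigma^{1/2}.\tag{4}$$

The covariance and the box will enter through two numbers,

$$\mu=\frac1n\,\mathrm{tr}\,\Sigma^{-1},\qquad r=\frac1n\sum_{i,j}\eta_{ij}\sigma_i\sigma_j,\qquad\text{where }\sigma_i=\sqrt{(\Sigma^{-1})_{ii}}.\tag{5}$$

Both $\mu$ and $r/(n\eta)$ lie in $[M^{-1},M]$, and both equal $1$ in the standard case. We will compare $\max_{X\in\Omega}\lambda_{\min}(X)$ with $\Lambda/\mu$, where

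$$\Lambda=\Lambda(\lambda,r)=\min_{p\in\Delta_n}\{\lambda^Tp+r\,\psi(p)\}.\tag{6}$$

We first record some properties of this convex program. Let $\ell$ be the unique solution of

$$\sum_j(\ell-\lambda_j)_+^2=\frac2\pi\,r^2.\tag{7}$$

**Proposition 3.1** *Let $p$ solve (6), and put $d=p/\|p\|$ and $\theta=\|d\|_\infty$. Then:*

*i) $\lambda_l+r\,\partial_l\psi(d)\ge\Lambda$ for all $l$; moreover, $p_l=0$ whenever $\lambda_l\ge\Lambda$, and $r\theta\le3\Lambda$;*

*ii) $0<\Lambda\le\lambda_j+r/\sqrt j$ for all $j$;*

*iii) $(1-9\ell^2/r^2)\,\ell\le\Lambda\le\ell$.*

**Proof.** By the optimality conditions, the numbers $\lambda_l+r\partial_l\psi(d)$ attain their minimum at every $l$ in the support of $p$. By Euler's identity this minimum is $\Lambda$. Proposition 2.3 (i) therefore gives $rd_l/3\le\Lambda-\lambda_l$ on the support, and (i) follows. For the upper bound in (ii), take the uniform distribution on the first $j$ coordinates. The lower bound holds because $r>0$.

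For every $p'\in\Delta_n$, the Cauchy–Schwarz inequality and (7) give

$$\ell\le\lambda^Tp'+\sqrt{2/\pi}\;r\|p'\|,\qquad\text{with equality if } p'\propto(\ell e-\lambda)_+.\tag{8}$$

Together with Proposition 2.3 (ii), this shows that $(1+2\theta^2)^{-1/2}\ell\le\Lambda\le\ell$. Since $(1+2\theta^2)^{-1/2}\ge1-\theta^2$ and $\theta\le3\ell/r$, statement (iii) follows. ∎

We next construct a dual and a primal point. Fix $1\le k<n$ and any $p\in\Delta_n$ supported on the first $k$ coordinates. Put

$$d=p/\|p\|,\qquad\theta=\|d\|_\infty,\qquad\bar d=e^Td/n,\qquad q=d-\bar d\,e.$$

Then $e^Tq=0$, and

$$n^{-1/2}\le\theta\sqrt{k/n},\quad n\bar d\le\min\{\sqrt k,k\theta\},\quad\|q-d\|\le\sqrt{k/n},\quad\|q\|\le1,\quad\|q\|_\infty\le\theta.\tag{9}$$

Let $B=\Sigma^{-1/2}$, and let $V$ consist of the first $k$ columns of $U$. Write the $i$th column of $B$ as $\sigma_ia_i$. The $a_i$ are unit vectors, and the matrix with columns $a_i$ has norm at most $M$. Thus $\rho_{ij}=a_i^Ta_j$ satisfies $\sum_{i,j}\rho_{ij}^2\le M^4n$. The weights $w_{ij}=\eta_{ij}\sigma_i\sigma_j/(nr)$ sum to one and are at most $M^3/n^2$. By the Cauchy–Schwarz inequality,

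$$\sum_{i,j}w_{ij}(|\rho_{ij}|+n^{-1/2})\le Cn^{-1/2}.\tag{10}$$

With $x^i=\sqrt nU^Ta_i$, define

$$\xi_{ij}=(x^i)^T\mathrm{diag}(q)\,x^j,\qquad\zeta_{ij}=(x^i)^T\mathrm{diag}(d)\,x^j=\xi_{ij}+n\bar d\rho_{ij}.$$

Use the coupling of Proposition 2.2 separately for each pair $(i,j)$. Since $\mathbb E|\gamma_q-\gamma_d|\le\|q-d\|$, relations (9) and (10) give

$$\sum_{i,j}w_{ij}\,\mathbb E|\zeta_{ij}-\gamma_d|\le C\sqrt{k/n}.\tag{11}$$

**Lemma 3.2** *Let $P=BU\mathrm{diag}(p)U^TB$. With probability at least $1-4e^{-k}$,*

$$\|V^T\Sigma^{-1}V-\mu I\|\le C\sqrt{k/n}\qquad\text{and}\qquad\sum_{i,j}\eta_{ij}|P_{ij}|\le\big(1+C\sqrt{k/n}\big)\,r\,\psi(p).$$

**Proof.** The matrix $V^T\Sigma^{-1}V$ has mean $\mu I$ and is $2M$-Lipschitz in $U$, so Proposition 2.1 gives the first bound.

Since $P_{ij}=\sigma_i\sigma_j\|p\|\zeta_{ij}/n$, the sum in the second bound equals $r\|p\|\sum w_{ij}|\zeta_{ij}|$. By (11), its mean is at most $r\psi(p)+Cr\|p\|\sqrt{k/n}$. As a function of $U$, it has Lipschitz constant at most $Mn\eta\cdot2M\|p\|_\infty\le Cr\|p\|$. Apply Proposition 2.1 with $m=1$, and use $\|p\|\le3\psi(p)$. ∎

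The next lemma is the main estimate. It produces an admissible perturbation whose compression to the low eigenspace is close to $r\,\mathrm{diag}(\nabla\psi(d))$, and whose full norm is of the same order as that of the compression.

**Lemma 3.3** *For $0<\tau\le1$, let $\phi(t)=\mathrm{erf}(t/(\sqrt2\tau))$ and $Z_{ij}=\eta_{ij}\phi(\xi_{ij})$. Then $Q+Z\in\Omega$, and with probability at least $1-4e^{-k}$,*

$$\|Z\|\le C_\tau r\theta,\qquad\big\|V^TBZBV-r\,\mathrm{diag}(\partial_l\psi(d))_{l\le k}\big\|\le\big(C\tau^{1/4}+C_\tau\sqrt{k/n}\big)\,r\theta.\tag{12}$$

**Proof.** The function $\phi$ is odd, $|\phi|\le1$, and $|\phi'|+|\phi''|\le C_\tau$. In particular, $Q+Z\in\Omega$.

We first bound $\|Z\|$. By (9), the map $U\mapsto(\xi_{ij})$ is $2M^2n\theta$-Lipschitz. Hence $U\mapsto Z$ is $C_\tau r\theta$-Lipschitz. Since $\gamma_q$ is symmetric, $\mathbb E\phi(\gamma_q)=0$, and Proposition 2.2 yields $|\mathbb EZ_{ij}|\le C_\tau\eta(|\rho_{ij}|+n^{-1/2})$. Therefore

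$$\|\mathbb EZ\|\le\|\mathbb EZ\|_F\le C_\tau\eta\sqrt n\le C_\tau r\theta.$$

By Proposition 2.1 in dimension $n$, the first bound in (12) holds on a set $\mathcal G\subseteq SO(n)$ of measure at least $1-2e^{-n}$.

We next show that $F(U)=V^TBZBV$ is concentrated. For $U,U'\in\mathcal G$ we have

$$F(U)-F(U')=(V-V')^TBZBV+V'^TB(Z-Z')BV+V'^TBZ'B(V-V').$$

Each term has Frobenius norm at most $C_\tau r\theta\|U-U'\|_F$. By Kirszbraun's theorem, $F|_{\mathcal G}$ extends to a $C_\tau r\theta$-Lipschitz map $\tilde F:SO(n)\to\mathcal S^k$. Everywhere on $SO(n)$ we have $\|F\|\le M\|Z\|_F\le Cr$. As the diameter of $SO(n)$ is at most $2\sqrt n$, we also have $\|\tilde F\|\le C_\tau r\sqrt n$. Thus

$$\|\mathbb EF-\mathbb E\tilde F\|\le C_\tau r\sqrt n\,e^{-n}\le C_\tau rn^{-1/2}.$$

Apply Proposition 2.1 to $\tilde F$ and use (9). With probability at least $1-4e^{-k}$, we have $U\in\mathcal G$ and

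$$\|F-\mathbb EF\|\le C_\tau r\theta\sqrt{k/n}.\tag{13}$$

It remains to compute $\mathbb EF$. For $l\le k$, changing the signs of columns $l$ and $n$ of $U$ preserves Haar measure and $Z$, and it negates the off-diagonal entries in row $l$ of $F$. So $\mathbb EF$ is diagonal. Moreover,

$$F_{ll}=r\sum_{i,j}w_{ij}\,\phi(\xi_{ij})\,x^i_lx^j_l.$$

By Proposition 2.2 and (10),

$$\big|\mathbb EF_{ll}-r\,\mathbb E[g_lh_l\phi(\gamma_q)]\big|\le C_\tau rn^{-1/2}\le C_\tau r\theta\sqrt{k/n}.$$

Gaussian integration by parts in $h_l$ gives $\mathbb E[g_lh_l\phi(\gamma_q)]=q_l\mathbb E[g_l^2\phi'(\gamma_q)]$. Replacing $q$ by $d$ in the last expression changes it by at most

$$C_\tau(\bar d+\theta\|q-d\|)\le C_\tau\theta\sqrt{k/n}.$$

Finally, $\phi'$ is twice the density of $N(0,\tau^2)$, and $\gamma_d$ has law $N(0,R^2)$ given $g$. Hence

$$d_l\,\mathbb E[g_l^2\phi'(\gamma_d)]=\sqrt{2/\pi}\;d_l\,\mathbb E\big[g_l^2(R^2+\tau^2)^{-1/2}\big].$$

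These estimates, Proposition 2.3 (iii) and (13) give the second bound in (12). ∎

We can now match the two points. The only requirement on the spectrum is that few eigenvalues are of order $\Lambda$ or smaller.

**Theorem 3.4** *For every $\epsilon\in(0,1)$ and $M\ge1$ there exist $\delta\in(0,1/4)$, $n_0$ and $C_\epsilon$ with the following property. Suppose that $n\ge n_0$, that A.1 and A.2 hold, that $Q$ is given by (4), and that*

$$\#\{j:\lambda_j\le\Lambda/\delta\}\le\delta n.\tag{14}$$

*Then, with probability at least $1-8e^{-\delta n}$:*

*i) every $X\in\Omega$ satisfies $\lambda_{\min}(X)\le(1+\epsilon)\Lambda/\mu$;*

*ii) some $X\in\Omega$ satisfies $\lambda_{\min}(X)\ge(1-\epsilon)\Lambda/\mu$ and $\|X-Q\|\le C_\epsilon\Lambda$.*

**Proof.** Let $k=\lceil\delta n\rceil$, so that $k/n\le2\delta$ for large $n$, and let $p$ solve (6). By (14), $\lambda_{k+1}>\Lambda/\delta$. Proposition 3.1 (i) then implies

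$$d_l=0\ \ (l>k),\qquad r\theta\le3\Lambda,\qquad\lambda_l+r\partial_l\psi(d)\ge(1-\epsilon/4)\Lambda\ \ (l\le k).\tag{15}$$

We work on the events of Lemmas 3.2 and 3.3, with $\tau$ to be chosen.

The matrix $P$ is positive semidefinite, $\langle Q,P\rangle=\lambda^Tp$, and $\mathrm{tr}\,P\ge\mu-C\sqrt\delta$. For $X\in\Omega$ it follows that

$$\lambda_{\min}(X)\,\mathrm{tr}\,P\le\langle X,P\rangle\le\lambda^Tp+\sum_{i,j}\eta_{ij}|P_{ij}|\le(1+C\sqrt\delta)\Lambda.$$

This proves (i) when $\delta$ is small.

For (ii), the only properties of $p$ that we use are those in (15). Put $X=Q+Z$ and $a=(1-\epsilon)\Lambda/\mu$. The matrix $X-aI$ is congruent to

$$H=\mathrm{diag}(\lambda)+U^T(BZB-a\Sigma^{-1})U,$$

and the second summand has norm at most $C_\tau\Lambda$. Partition $H$ after its first $k$ rows and columns. Lemmas 3.2 and 3.3 and (15) give

$$H_{11}\succeq\Big(\frac{3\epsilon}4-C\tau^{1/4}-C_\tau\sqrt\delta\Big)\Lambda I,\qquad\|H_{12}\|\le C_\tau\Lambda,\qquad H_{22}\succeq(\delta^{-1}-C_\tau)\Lambda I.$$

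First choose $\tau$ with $C\tau^{1/4}\le\epsilon/4$. Then choose $\delta$ so small that $C_\tau\sqrt\delta\le\epsilon/4$ and $(\epsilon/4)(\delta^{-1}-C_\tau)>C_\tau^2$. The Schur complement test shows that $H\succ0$, so $X\succ aI$. Also $\|Z\|\le C_\tau\Lambda$, and $\tau$ depends only on $\epsilon$ and $M$. ∎

## 4 Limit laws for the minimum condition number

We return to the Wishart matrix (2). From now on, $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $GG^T$, and $\nu=n-N$. Given $\lambda$, the matrix $Q$ has the law (4). We use the following published results.

**F.1** If $N/n\to1$, the empirical distribution of $\lambda/n$ converges in probability to the Marchenko–Pastur law, which has support $[0,4]$ and no atom. If also A.1 and A.3 hold, then $Q/n$ has a deterministic limiting spectral distribution, and $\lambda_{\max}(Q)/n$ converges in probability to the right end $b$ of its support [1]. For $\Sigma=I$ we have $b=4$.

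**F.2** If $\nu$ is fixed, then $(n\lambda_j)_{j\ge1}$ converges in finite-dimensional distributions to a nondecreasing random sequence $\omega$ with $\omega_j\to\infty$ almost surely. It consists of $\nu_+$ zeros followed by the positive points of the hard-edge process with parameters $\beta=1$ and $a=|\nu|$ [16].

**F.3** If $\nu\ge1$ and $t>0$, then $\mathbb P\big(\lambda_{\nu+1}^{1/2}\le t(\sqrt n-\sqrt{N-1})\big)\le(Ct)^{\nu+1}+e^{-cn}$, with absolute constants $C,c>0$ [17].

### 4.1 The asymptotic optimal value

**Theorem 4.1** *Under A.1–A.4, with $\mu$ and $r$ given by (5),*

$$\kappa^*\sim\frac{\mu\,b\,n}{\Lambda(\lambda,r)}.$$

**Proof.** We have $r=o(n^{3/2})$. Apply Proposition 3.1 (ii) with $j=\lceil tn\rceil$, and let $t\downarrow0$ after $n\to\infty$. By F.1, this gives $\Lambda=o_P(n)$. As the Marchenko–Pastur law has no atom at zero, (14) holds with probability tending to one for every fixed $\delta$. We may therefore apply Theorem 3.4 conditionally on $\lambda$.

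The matrix in Theorem 3.4 (ii) has largest eigenvalue at most $(b+o_P(1))n$. Hence $\kappa^*\le(1+o_P(1))\mu bn/((1-\epsilon)\Lambda)$ with probability tending to one.

For the converse, fix $b'<b$. By F.1 there is $t>0$ such that, with probability tending to one, at least $tn$ eigenvalues of $Q$ exceed $b'n$. Every $X\in\Omega$ satisfies $\|X-Q\|_F\le Mn\eta$. The Hoffman–Wielandt inequality then gives $\lambda_{\max}(X)\ge b'n-Mn\eta/\sqrt{tn}$. By A.4,

$$\min_{X\in\Omega}\lambda_{\max}(X)\ge(b-o_P(1))\,n.\tag{16}$$

Combine this with Theorem 3.4 (i), and let $\epsilon\downarrow0$. ∎

To evaluate $\Lambda$ when many eigenvalues contribute, we need their density near zero. Local laws of this kind are well known (see [2] for the complex case). We include a short proof, because we need real matrices and every diverging scale. For $\alpha\in\mathbb R$, define a measure on $[0,\infty)$ by

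$$m_\alpha(du)=\alpha_+\,\delta_0(du)+\frac{\sqrt{(4u-\alpha^2)_+}}{2\pi u}\,du.$$

**Lemma 4.2** *Let $s=s_n\to\infty$, with $s=o(n)$ and $\nu/s\to\alpha\in\mathbb R$. For every continuous, compactly supported $f$ on $[0,\infty)$,*

$$\frac1s\sum_jf(n\lambda_j/s^2)\to\int f\,dm_\alpha\qquad\text{in probability}.$$

**Proof.** Fix $t>0$. Put $z=ts^2/n$, $W=GG^T$, $T=(W+zI)^{-1}$ and $S=z\,\mathrm{tr}\,T$. Differentiation with respect to $G$ gives

$$\mathrm{div}(TG)=\frac{(S-\nu)S}z-\mathrm{tr}(WT^2),\qquad\nabla S=-2zT^2G.$$

Also $\langle G,TG\rangle=n-S$. For an affine function $\varphi$, Gaussian integration by parts applied to the vector field $\varphi(S)TG$ yields

$$\mathbb E\big[(S^2-(\nu-z)S-nz)\,\varphi(S)\big]=\mathbb E\big[z\,\mathrm{tr}(WT^2)\,\varphi(S)+2z^2\,\mathrm{tr}(WT^3)\,\varphi'(S)\big].$$

Both $z\,\mathrm{tr}(WT^2)$ and $z^2\mathrm{tr}(WT^3)$ lie in $[0,S]$. Let $S_-<0<S_+$ be the roots of the quadratic on the left, and take $\varphi(S)=S-S_+$. Then

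$$\mathbb E[(S-S_-)(S-S_+)^2]\le\mathbb E[S|S-S_+|+2S]\le\tfrac12\mathbb E[S(S-S_+)^2]+\tfrac52\mathbb ES.$$

With $v=\mathbb E(S-S_+)^2$, it follows that $|S_-|\,v\le\frac52(S_++\sqrt v)$. Since $z/s\to0$, we have $S_\pm/s\to(\alpha\pm\sqrt{\alpha^2+4t})/2$, and so $v=O(1)$.

Let $\hat m_n=s^{-1}\sum_j\delta_{n\lambda_j/s^2}$. We have shown that, in probability,

$$\int\frac{t}{u+t}\,\hat m_n(du)=\frac Ss\to\frac{\alpha+\sqrt{\alpha^2+4t}}2=\int\frac t{u+t}\,m_\alpha(du).$$

The last equality follows from the substitution $y^2=4u-\alpha^2$. Thus the total masses of the measures $\hat m_n(du)/(1+u)$ converge. By partial fractions, so do their integrals of $(u+t)^{-1}$ for $t\ne1$. These functions span a dense subspace of $C_0[0,\infty)$, which proves the lemma. ∎

For an infinite sequence $\omega$, we define $\Lambda(\omega,c)$ as in (6), taking the infimum over finitely supported probability vectors.

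**Theorem 4.3** *Suppose that A.1–A.4 hold.*

*i) If $\nu$ is fixed and $nr\to c\in(0,\infty)$, then*
$$\frac{\kappa^*}{\mu bn^2}\to\frac1{\Lambda(\omega,c)}\qquad\text{in distribution}.$$
*For $\nu\le0$ this also holds with $c=0$.*

*ii) If $nr\to\infty$ and $\nu/(nr)^{2/5}\to\alpha\in\mathbb R$, then*
$$\kappa^*\sim\frac{\mu b\,n^2}{x_\alpha\,(nr)^{4/5}},\qquad\text{where }x_\alpha\text{ solves }\int(x_\alpha-u)_+^2\,m_\alpha(du)=\frac2\pi.$$
*In particular, $x_0=(15/8)^{2/5}$, and (3) holds in the standard case.*

*iii) If $\nu\ge1$ and $nr=o(\nu^{5/2})$, then*
$$\kappa^*\sim\frac{\mu bn}{r}\cdot\frac{\sqrt\pi\;\Gamma(\nu/2+1)}{\Gamma((\nu+1)/2)}.$$

**Proof.** By Theorem 4.1, it suffices to find the asymptotics of $\Lambda$.

For (i), note that $n\Lambda(\lambda,r)=\Lambda(n\lambda,nr)$. Let $\Lambda_J$ denote the minimum (6) restricted to the first $J$ coordinates. It is a continuous function of $(\lambda_1,\dots,\lambda_J,r)$, so F.2 gives $\Lambda_J(n\lambda,nr)\to\Lambda_J(\omega,c)$ in distribution. By Proposition 3.1 (i) and (ii), $\Lambda=\Lambda_J$ whenever $\lambda_{J+1}>\lambda_1+r$. Applying this to finite truncations gives the same statement for $\omega$. Since $\mathbb P(\omega_{J+1}>\omega_1+c)\to1$ as $J\to\infty$, we obtain $n\Lambda\to\Lambda(\omega,c)$ in distribution. The limit is almost surely positive in the stated cases, and (i) follows.

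For (ii), put $s=(nr)^{2/5}$, which is $o(n)$ by A.4. With $\ell=s^2x/n$, equation (7) becomes

$$\frac1s\sum_j\big(x-n\lambda_j/s^2\big)_+^2=\frac2\pi.$$

The function $x\mapsto\int(x-u)_+^2\,m_\alpha(du)$ is continuous, unbounded, and strictly increasing where it is positive. Lemma 4.2 and monotonicity therefore give $x\to x_\alpha$ in probability. Since $\ell/r=x/\sqrt s\to0$, Proposition 3.1 (iii) yields

$$\Lambda\sim\ell\sim x_\alpha s^2/n.\tag{17}$$

For $\alpha=0$ the integral equals $16x^{5/2}/(15\pi)$, which gives the value of $x_0$.

For (iii), observe that $\sqrt n-\sqrt{N-1}\ge\nu/(2\sqrt n)$ and $r/\sqrt\nu=o(\nu^2/n)$. By F.3 and Proposition 3.1 (ii), we have $\lambda_{\nu+1}>r/\sqrt\nu\ge\Lambda$ with probability tending to one. On this event every minimizer of (6) is supported on the $\nu$ zero eigenvalues. By symmetry and convexity, the uniform distribution on them is optimal. Hence

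$$\Lambda=\frac r\nu\sqrt{\frac2\pi}\;\mathbb E\chi_\nu=\frac{r\,\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2+1)}.\qquad∎$$

**Remark.** In the standard case, $c=\lim n^2\eta$, and the limit $4/\Lambda(\omega,0)=4/\omega_1$ of $\kappa^*/n^2$ is Edelman's law. For $c>0$, Proposition 3.1 (i) shows that $\Lambda(\omega,c)=\omega_1+2c/\pi$ as long as this number does not exceed $\omega_2$. As $c$ grows, further points of $\omega$ enter. In regime (ii), equation (7) says that the box acts like a Frobenius ball of radius $\sqrt{2/\pi}\,n\eta$, although the largest such ball inside it has radius only $\eta$.

For a general covariance and equal widths, $r=n\eta\,(n^{-1}\sum_i\sigma_i)^2\le n\eta\mu$. Equality holds exactly when $\Sigma^{-1}$ has constant diagonal. Two covariances with the same spectrum can therefore lead to different leading constants.

### 4.2 Comparison with computational results

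Table 1 compares (3) with the SeDuMi values in [12, Table 2], each of which is an average over ten instances. No parameter is fitted. Our theorems do not give an error bound at these small sizes.

Table 1: Minimum condition number in the standard case

| $n$ | $\eta$ | reported in [12] | $4(8n/(15\eta^2))^{2/5}$ |
|---|---|---|---|
| 50 | 0.5 | 28.4 | 25.9 |
| 50 | 1 | 15.9 | 14.9 |
| 60 | 0.5 | 30.2 | 27.9 |
| 60 | 1 | 16.3 | 16.0 |
| 70 | 0.5 | 31.8 | 29.6 |
| 70 | 1 | 18.0 | 17.0 |

## 5 Finding near-optimal matrices

In the range of (3), the proofs also identify the solutions. Every asymptotically optimal matrix is close, on average over its entries, to one explicit vertex of the box. A smoothed version of that vertex is nearly optimal, and it can be computed from one eigenvalue decomposition and the scalar equation (7).

**Theorem 5.1** *Consider the standard case with $n^{-2}\ll\eta\ll\sqrt n$. Let $\ell$ solve (7), and put $Y=(\ell I-Q)_+$ and $Y^\circ=Y-n^{-1}(\mathrm{tr}\,Y)I$.*

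*i) If $X\in\Omega$ is positive definite and $\kappa(X)\sim\kappa^*$, then*
$$\frac1{n^2}\sum_{i,j}\Big|\frac{X_{ij}-Q_{ij}}\eta-\mathrm{sign}\,Y_{ij}\Big|\to0\qquad\text{in probability}.$$

*ii) For every $\epsilon'>0$ there is a constant $K$ such that the matrix*
$$\hat X_{ij}=Q_{ij}+\eta\,\mathrm{erf}\big(KY^\circ_{ij}/\eta\big)$$
*is positive definite and satisfies $\kappa(\hat X)\le(1+\epsilon')\kappa^*$, with probability tending to one.*

**Proof.** We condition on $\lambda$ and use the constructions of Section 3, with $p\in\Delta_n$ proportional to $(\ell e-\lambda)_+$. Then $P=Y/\mathrm{tr}\,Y$ and $w_{ij}=n^{-2}$. Let $s=(nr)^{2/5}$.

For (i), let $k$ be the number of eigenvalues below $\ell$. By Lemma 4.2 and (17), $k/s$ tends to a positive constant in probability. Thus $k\to\infty$ and $k/n\to0$ in probability. Since $\|p\|\ge k^{-1/2}$, we also have $\ell=O_P(r\|p\|)$.

Theorem 4.1, (16) and (17) give $\lambda_{\min}(X)\ge(1-o_P(1))\ell$. The equality case of (8) then shows that

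$$\langle X-Q,P\rangle\ge\lambda_{\min}(X)-\lambda^Tp\ge\big(\sqrt{2/\pi}-o_P(1)\big)r\|p\|.$$

On the other hand, Lemma 3.2 gives $\eta\sum|P_{ij}|\le(\sqrt{2/\pi}+o_P(1))r\|p\|$. Let $D_{ij}\in[0,2]$ be the summands in (i). Since $P_{ij}=\|p\|\zeta_{ij}/n$ and $r=n\eta$,

$$\frac1{n^2}\sum_{i,j}|\zeta_{ij}|D_{ij}=\frac{\eta\sum_{i,j}|P_{ij}|-\langle X-Q,P\rangle}{r\|p\|}=o_P(1).$$

For fixed $t>0$, it follows that

$$\frac1{n^2}\sum_{i,j}D_{ij}\le o_P(1)+\frac2{n^2}\#\{(i,j):|\zeta_{ij}|\le t\}.$$

By (11) and Markov's inequality, the conditional mean of the last term is at most $2\,\mathbb P(|\gamma_d|\le2t)+Ct^{-1}\sqrt{k/n}$. Proposition 2.3 (iii) gives $\mathbb E|\gamma_d|^{-1/2}=\mathbb ER^{-1/2}\,\mathbb E|h_1|^{-1/2}\le C$, so $\mathbb P(|\gamma_d|\le2t)\le C\sqrt t$. Letting $n\to\infty$ and then $t\downarrow0$ proves (i).

For (ii), choose $\epsilon\in(0,1)$ with $(1-\epsilon)^{-1}<1+\epsilon'$. Take $\tau$, $\delta$ and $k=\lceil\delta n\rceil$ from the proof of Theorem 3.4. By (7), $rd_l=\sqrt{\pi/2}\,(\ell-\lambda_l)_+$. Hence $r\theta\le\sqrt{\pi/2}\,\ell$, and $\theta\to0$ in probability. Proposition 2.3 (i) gives

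$$\lambda_l+r\partial_l\psi(d)\ge\lambda_l+(1-\theta^2)(\ell-\lambda_l)_+\ge(1-\theta^2)\ell.$$

Since $\ell\sim\Lambda=o_P(n)$, both (14) and (15) hold with probability tending to one. The proof of Theorem 3.4 (ii) thus shows that, with probability tending to one,

$$\lambda_{\min}(Q+Z)\ge(1-\epsilon)\Lambda,\qquad\|Z\|\le C_\epsilon\Lambda.$$

Finally, $\xi_{ij}=\sqrt{\pi/2}\;Y^\circ_{ij}/\eta$, so $Q+Z=\hat X$ for $K=\sqrt\pi/(2\tau)$. The conclusion follows from F.1 and Theorem 4.1. ∎

## 6 Concluding remarks

Under A.1–A.4 we have reduced problem (1), to leading order, to the eigenvalue program (6). We evaluated that program in three regimes, and we identified the minimizers in the range of (3).

Theorem 3.4 uses only the form (4) and condition (14), so it also applies to elliptically distributed samples whenever (14) holds. Our proofs do not cover data with independent non-Gaussian entries. We expect Theorem 4.3 to remain true for such data under suitable moment conditions, but a proof would need a replacement for Lemma 3.3 that does not rely on Haar measure. Widths of order $\sqrt n$ and aspect ratios bounded away from one are not treated here.
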